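# Limits of Rotation-Invariant Permutation Sampling for Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley values of $d$ players are averages over permutations. Mitchell, Cooper, Frank and Holmes proposed estimating them by placing $n$ well-spread points on the hypersphere $\mathbb S^{d-2}$ and sorting the coordinates of each point. We ask how much variance this can remove. We consider all samplers with nonnegative weights and a rotation-invariant law, for large $d$ and even $n\le 2^{d/8}$. These include orthogonal spherical codes and every randomly rotated point set. Put $\kappa=1+\log n/\log(d/\log n)$. If a player's marginal contribution depends on at most $r-1$ other players, then, whatever the game, no such sampler reduces the variance of antithetic sampling by more than a factor $O(r\sqrt\kappa)$. An explicit sampler gains order $\sqrt\kappa$ when $r$ is fixed, and order $r\sqrt\kappa$ on a cubic game once $\kappa\ge C\log r$. The main ingredient is a new inequality: every real function $f$ of the ranks of $r$ independent standard Gaussians has squared distance at least $c\operatorname{Var}(f)/(r\sqrt k)$ from all polynomials of degree $k$. For infinitely many pairs $(n,d)$, we also construct nonnegatively weighted samples of minimum Mallows discrepancy whose Shapley error stays bounded away from zero.

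**Keywords:** Shapley values, quasi-Monte Carlo, lower bounds, rank statistics

## 1. Introduction

The Shapley value (Shapley, 1953) is a standard way to attribute a model's prediction to its features. It is often estimated from sampled permutations, and each sample requires expensive model evaluations. Mitchell et al. (2022) introduced two ways of choosing better samples. One selects well-spread points on $\mathbb S^{d-2}$ and rounds them to permutations. The other greedily reduces a discrepancy defined by the Mallows kernel. Their orthogonal spherical codes outperformed antithetic sampling on tabular data, and they asked how dimension should influence the choice of sampler.

An orthogonal code correlates only $2(d-1)$ points at a time. One might hope that larger spherical codes, spherical designs or minimum-energy configurations would do much better. We determine how much better they can do when, like the orthogonal code, they are randomly rotated.

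The obstruction is that a function of a permutation is piecewise constant on the sphere, while well-spread points help only with polynomials of low degree. In Section 3, we prove that every function of the ranks of $r$ Gaussians keeps a fraction $c/(r\sqrt k)$ of its variance above degree $k$. The proof constructs a vector field whose flow preserves all ranks but changes a given polynomial.

In Section 4, we apply this to samplers with nonnegative weights and a rotation-invariant law. For large $d$ and even $n\le2^{d/8}$, the largest degree that they can treat has order

$$\kappa=1+\frac{\log n}{\log(d/\log n)}.$$

Their gain in variance over antithetic sampling is therefore $O(r\sqrt\kappa)$ for an integrand involving $r$ players. If $r$ is fixed and $n$ is polynomial in $d$, the gain is a constant. Permutations chosen without the sphere can have zero error at polynomial cost.

Section 5 examines whether minimising the Mallows discrepancy is a safe alternative. Our contributions are:

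- A lower bound on polynomial approximation of arbitrary functions of Gaussian ranks, sharp in both $r$ and $k$ when $k\ge C\log r$.
- The bound $O(r\sqrt\kappa)$ for every game, with a sampler attaining it for fixed $r$, and for a cubic game when $\kappa\ge C\log r$.
- Exact minimisers of the Mallows discrepancy among nonnegatively weighted samples, for suitable $n\le d/2+1$, whose mean squared error on a three-player game is at least $1/108$.

## 2. Background and Related Work

### 2.1 Notation

A permutation $\sigma\in\mathfrak S_d$ gives player $i$ the rank $\sigma(i)$. Its reverse gives the rank $d+1-\sigma(i)$. For $f:\mathfrak S_d\to\mathbb R$, let $f^+(\sigma)$ be the average of $f$ over $\sigma$ and its reverse. We say that $f$ *involves $r$ players* if it depends only on the relative order of some set of $r$ players. Every $f$ involves $d$ players.

For $x\in\mathbb R^d$ with distinct coordinates, $f(x)$ denotes $f$ evaluated at the ranks of those coordinates. We identify $\mathbb S^{d-2}$ with the unit sphere of the hyperplane $H=\{x:\sum_i x_i=0\}$. A uniform point of this sphere and a standard Gaussian vector both have uniformly distributed ranks.

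Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. An unmarked norm is the $L^2$ norm for the probability measure in use.

### 2.2 Shapley Values and Antithetic Sampling

For a game $v$, the Shapley value of player $i$ is the mean over $\mathfrak S_d$ of

$$g_i(\sigma)=v(S\cup\{i\})-v(S),\qquad S=\{j:\sigma(j)<\sigma(i)\}.$$

If this marginal contribution depends on only $r-1$ other players, then $g_i$ involves $r$ players.

Antithetic sampling (Lomeli et al., 2019) uses $n/2$ independent permutations and their reverses. Its variance is $2\operatorname{Var}(f^+)/n$. This vanishes for games with only pairwise interactions (see Mayer and Wüthrich, 2025). When it is positive, we measure an unbiased $n$-point estimator $Q$ by

$$\operatorname{gain}(Q,f)=\frac{2\operatorname{Var}(f^+)/n}{\operatorname{Var}(Qf)}.$$

### 2.3 Spherical Rules

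A *spherical rule* is an estimator $Qf=\sum_{j=1}^n w_jf(x_j)$ with random nodes $x_j\in\mathbb S^{d-2}$ and random weights $w_j\ge0$ summing to one. We require their joint law to be unchanged when any fixed rotation of $H$ is applied to all nodes. Such a rule is unbiased. Any fixed weighted point set becomes a spherical rule after a uniformly random rotation. The orthogonal code of Mitchell et al. uses independent random orthonormal bases of $H$, together with their negatives.

Let $f_\ell$ be the component of $f$ in the spherical harmonics of degree $\ell$. Let $G_\ell$ be the corresponding Gegenbauer polynomial, normalised by $G_\ell(1)=1$. For a uniform rotation $R$, Schur orthogonality gives $\mathbb E f(Rx)f(Ry)=\sum_\ell\|f_\ell\|^2G_\ell(x\cdot y)$. Hence

$$\operatorname{Var}(Qf)=\sum_{\ell\ge1}\omega_\ell\|f_\ell\|^2,\qquad \omega_\ell=\mathbb E\sum_{i,j}w_iw_jG_\ell(x_i\cdot x_j)\ge0. \tag{1}$$

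Spectral formulas of this kind are standard (Pilleboue et al., 2015). Note that $f^+$ is the sum of the $f_\ell$ with $\ell$ even.

### 2.4 Existing Bounds

Petrovic et al. (2026) compute the variance of the orthogonal estimator on the sphere. Leluc et al. (2024) remove low-degree harmonics with control variates. Both analyse particular estimators.

Lower bounds valid for all point sets are known for the spherical cap discrepancy (Beck, 1984). Bilyk and Brauchart (2025) give a short proof that retains only diagonal terms, and Brauchart et al. (2026) study the dependence on dimension. Our treatment of $\omega_\ell$ follows this tradition. Those results concern caps, whereas a general game gives an arbitrary real combination of the cones of constant rank.

For Shapley values, Uribarri and Matakos (2026) study the different question of the cost of exact computation at a given interaction order.

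The closest predecessor of Section 3 is the Fourier tail theorem of Bourgain (2002). Its Gaussian form (Kindler et al., 2018) gives a tail of order at least $k^{-1/2}$ for balanced $\{\pm1\}$-valued functions. It does not extend to real-valued functions of ranks with a uniform constant, as Proposition 3 will show.

## 3. Polynomial Approximation of Functions of Ranks

Throughout this section, $X$ is a standard Gaussian vector in $\mathbb R^r$. Define

$$T_k(f)=\min_{\deg P\le k}\mathbb E\,(f(X)-P(X))^2 .$$

Adding Gaussian coordinates on which $f$ does not depend leaves $T_k(f)$ unchanged, because averaging them out does not raise the degree of a polynomial.

We use two standard facts. First, hypercontractivity gives $\|h\|_p\le(p-1)^{k/2}\|h\|$ for $p\ge2$ and polynomials $h$ of degree at most $k$ (Janson, 1997). Second, let $V$ be a smooth vector field which, with its derivatives, has polynomial growth. Put $\delta V=\sum_a(x_aV_a-\partial_aV_a)$. Integration by parts (Nualart, 2006, Section 1.3) gives, for polynomials $P$,

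$$\mathbb E[P\,\delta V]=\mathbb E[\nabla P\cdot V],\qquad \|\delta V\|^2\le\sum_a\|V_a\|^2+\sum_{a,j}\|\partial_jV_a\|^2. \tag{2}$$

### 3.1 The Lower Bound

**Theorem 1.** *Let $r\ge2$ and $k\ge1$. Every real function $f$ of the ranks of $X_1,\dots,X_r$ satisfies*

$$T_k(f)\ge\frac{c\operatorname{Var}(f)}{r\sqrt k}.$$

We need a kernel that is close to one on the diagonal but annihilates polynomials. Let $M=10\sqrt k$ and $\psi(t)=\int_1^2\cos(ut)\,du$. Then $|\psi|\le1$, $\psi(0)=1$, $\psi'(0)=0$ and $\psi'\in L^2(\mathbb R)$.

**Lemma 2.** *There is a smooth function $K$ on $\mathbb R^2$, of polynomial growth together with its derivatives, such that:*

*(a) For each $x$, both $K(x,\cdot)$ and $\partial_1K(x,\cdot)$ are orthogonal, under the standard Gaussian measure, to all polynomials of degree at most $2k$.*

*(b) The function $\Delta(x,y)=K(x,y)-\psi(M(x-y))$ and its two first partial derivatives have $L^4$ norm at most $100^{-k}$ under every law with standard Gaussian marginals.*

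The proof is in Appendix A.

**Proof of Theorem 1.** Assume $\mathbb Ef=0$. Let $P=P_1+\dots+P_k$ be its best approximation, with $P_\ell$ of pure Hermite degree $\ell$. Put $b=\sum_\ell\nabla P_\ell/\ell$. Hermite orthogonality gives

$$\mathbb E[b\cdot\nabla P]=\|P\|^2,\qquad \sum_i\big(\|b_i\|^2+\|\nabla b_i\|^2\big)=\|P\|^2,\qquad \|\nabla P\|^2\le k\|P\|^2. \tag{3}$$

Define a vector field by

$$V_a(x)=\sum_{i=1}^rK(x_a,x_i)\,b_i(x).$$

Below, $K$, $\Delta$ and their derivatives are evaluated at $(x_a,x_i)$ unless stated otherwise, and $a=i$ is allowed. For a polynomial $h$ of degree at most $k$, Hölder's inequality, hypercontractivity and Lemma 2(b) give

$$\|h\Delta\|,\ \|h\,\partial_1\Delta\|,\ \|h\,\partial_2\Delta\|\ \le\ 50^{-k}\|h\|. \tag{4}$$

*Step 1: $\delta V$ is orthogonal to $f$.* On the hyperplane $x_a=x_j$ we have $V_a=V_j$. Thus $V$ is tangent to every wall of each cone of constant ranks. If $\gamma$ is the Gaussian density, then $\gamma\,\delta V=-\operatorname{div}(\gamma V)$. By the divergence theorem, this has integral zero over each cone. Therefore $\mathbb E[f\,\delta V]=0$.

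*Step 2: $\delta V$ correlates with $P$.* By (2),

$$\mathbb E[P\,\delta V]=\sum_{a,i}\mathbb E[K(x_a,x_i)\,b_i\,\partial_aP].$$

The terms with $a\ne i$ vanish on integration over $x_i$, by Lemma 2(a). In the remaining terms $K=1+\Delta$. Equations (3) and (4) give

$$\mathbb E[P\,\delta V]\ge(1-50^{-k}\sqrt k)\|P\|^2\ge\tfrac12\|P\|^2 .$$

*Step 3: the norm of $\delta V$.* Differentiation gives

$$\partial_jV_a=\sum_iK(x_a,x_i)\,\partial_jb_i+\partial_2K(x_a,x_j)\,b_j+\mathbf 1_{j=a}\sum_i\partial_1K(x_a,x_i)\,b_i .$$

Each sum over $i$ here has orthogonal terms, as does the sum defining $V_a$. Indeed, of two distinct indices at least one, say $i$, differs from $a$. As a function of $x_i$, the product of the two terms is $K(x_a,x_i)$ or $\partial_1K(x_a,x_i)$ times a polynomial of degree at most $2k$. So (2) yields

$$\|\delta V\|^2\le3\sum_{a,i}\Big(\|Kb_i\|^2+\|K\nabla b_i\|^2+\|b_i\,\partial_1K\|^2+\|b_i\,\partial_2K\|^2\Big). \tag{5}$$

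Write $B_i^2=\|b_i\|^2+\|\nabla b_i\|^2$. By (4), the $(a,i)$ summand is at most

$$CB_i^2+4M^2\,\mathbb E\big[\psi'(M(x_a-x_i))^2b_i^2\big].$$

The last term is zero when $a=i$. Otherwise, use $z=(x_a-x_i)/\sqrt2$ as one of an orthonormal system of coordinates. Let $W(z)$ be the standard normal density times $\mathbb E[b_i^2\mid z]$. Since $\|zb_i-\partial_zb_i\|\le B_i$ by (2), we have $\|zb_i\|\le2B_i$. Hence

$$\sup W\le\tfrac12\int|W'|\le\tfrac12\mathbb E\,\big|2b_i\partial_zb_i-zb_i^2\big|\le2B_i^2 .$$

It follows that

$$M^2\int\psi'(\sqrt2Mz)^2W(z)\,dz\le CMB_i^2 .$$

Summing in (5) and using (3), we obtain $\|\delta V\|^2\le Cr\sqrt k\,\|P\|^2$.

The three steps combine to give

$$\tfrac12\|P\|^2\le\mathbb E[(P-f)\,\delta V]\le\big(Cr\sqrt k\;T_k(f)\big)^{1/2}\|P\| .$$

Thus $\operatorname{Var}(f)=\|P\|^2+T_k(f)\le Cr\sqrt k\,T_k(f)$. ∎

### 3.2 Upper Bounds and Extremal Games

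Let $r\ge3$ and $q=r-1$, and write $m(S)=|S\cap\{2,\dots,r\}|$. Let $X_{(1)}<\dots<X_{(r)}$ be the order statistics of $X$. We consider two games:

$$v_{\rm cub}(S)=\mathbf 1_{1\in S}\Big(\frac{2m(S)}q-1\Big)^2,\qquad v_{\rm nor}(S)=\mathbf 1_{1\in S}\;\mathbb E X_{(m(S)+1)}^2 .$$

The first is cubic, meaning that its interactions have order at most three. Let $g_{\rm cub}$ and $g_{\rm nor}$ be the marginal contributions of player 1. Both involve $r$ players and are unchanged by reversal.

**Proposition 3.** *For $r\ge3$ and $k\ge1$:*

*(a) Every function $f$ of the $r$ ranks has $T_k(f)\le2r^2k^{-1/2}\operatorname{Var}(f)$.*

*(b) $\operatorname{Var}(g_{\rm cub})\ge c$ and $T_k(g_{\rm cub})\le C/(r\sqrt k)+2(2/3)^k$.*

*(c) $\operatorname{Var}(g_{\rm nor})\ge2-C(\log r)/r$ and $T_2(g_{\rm nor})\le C(\log r)/r$.*

Part (b) shows that Theorem 1 is sharp when $k\ge C\log r$.

**Proof.** Let $X'=\rho X+\sqrt{1-\rho^2}\,Y$, where $Y$ is an independent copy of $X$ and $\rho=e^{-1/k}$. The Hermite expansion shows that

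$$T_k(h)\le\mathbb E\,(h(X)-h(X'))^2 \tag{6}$$

for every square-integrable $h$, since $2(1-\rho^\ell)\ge1$ for $\ell>k$. A given pair of coordinates changes order with probability $\arccos(\rho)/\pi\le k^{-1/2}$.

(a) Assume $\mathbb Ef=0$, and let $E$ be the event that some pair changes order. By symmetry, $E$ is independent of the ranks of $X$, and likewise of those of $X'$. The right side of (6) is therefore at most $4\Pr(E)\operatorname{Var}(f)$. A union bound finishes the proof.

(b) We have $g_{\rm cub}=U^2$, where $U=q^{-1}\sum_{j=2}^rs_j$ and $s_j=\operatorname{sign}(X_1-X_j)$. The variable $U$ is uniform on $q+1$ equally spaced points from $-1$ to $1$. So $\operatorname{Var}(U^2)$ is positive for each $q\ge2$ and tends to $4/45$.

Following the projection method for rank statistics (Hájek, 1968), split $U^2$ into

$$\mathbb E[U^2\mid X_1]=\tfrac1q+\big(1-\tfrac1q\big)(2\Phi(X_1)-1)^2$$

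and a remainder $R$. Here $\Phi$ is the normal distribution function.

For the first part, write $(2\Phi(x)-1)^2=\mathbb E[\operatorname{sign}(x-X_2)\operatorname{sign}(x-X_3)]$. Averaging first over $X_2-X_3$ expresses this as $\mathbb E\,h(x-Z)$, with $|h|\le1$ and $Z\sim N(0,1/2)$. This is the Gaussian noise operator of correlation $\sqrt{2/3}$ applied to a function bounded by one. Its tail above degree $k$ is thus at most $(2/3)^k$.

For the remainder, let $s_j'$ be the signs for $X'$ and put $D_{jl}=s_js_l-s_j's_l'$. Then $\mathbb ED_{jl}^2\le8k^{-1/2}$. Given $(X_1,X_1')$, terms with disjoint index pairs are independent. Each ordered pair meets at most $4q$ ordered pairs, so

$$\mathbb E\,(R(X)-R(X'))^2=\mathbb E\operatorname{Var}\Big(q^{-2}\sum_{j\ne l}D_{jl}\ \Big|\ X_1,X_1'\Big)\le\frac{32}{q\sqrt k}.$$

Now apply (6) and $T_k(h_1+h_2)\le2T_k(h_1)+2T_k(h_2)$.

(c) The function $g_{\rm nor}$ is the conditional expectation of $X_1^2$ given the rank of $X_1$. Both claims follow once we show that $\mathbb E\operatorname{Var}(X_1^2\mid\text{rank})\le C(\log r)/r$.

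Given rank $j$, the variable $u=\Phi(X_1)$ has law $\mathrm{Beta}(j,r+1-j)$. This law satisfies the Poincaré inequality $\operatorname{Var}h(u)\le\mathbb E[u(1-u)h'(u)^2]/(r+1)$, because its Jacobi operator has spectral gap $r+1$. Take $h(u)=\min\{\Phi^{-1}(u)^2,t^2\}$ with $t^2=2\log r$. Averaging over $j$ and using Mills' inequality gives

$$\mathbb E\operatorname{Var}(h(u)\mid\text{rank})\le\frac1{r+1}\int_{-t}^t4x^2\,\frac{\Phi(x)(1-\Phi(x))}{\Phi'(x)}\,dx\le\frac{4t^2}{r+1}.$$

The truncation error is $\mathbb E(X_1^2-t^2)_+^2\le8e^{-t^2/2}=8/r$, which completes the proof. ∎

## 4. The Best Possible Gain on $\mathbb S^{d-2}$

**Theorem 4.** *There are absolute constants $c,C,d_0$ with the following property. Let $d\ge d_0$ and $3\le r\le d$. Let $n$ be even with $2\le n\le2^{d/8}$, and put $\kappa=1+\log n/\log(d/\log n)$.*

*(i) For every $n$-point spherical rule $Q$ and every $f$ involving $r$ players with $\operatorname{Var}(f^+)>0$,*

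$$\operatorname{gain}(Q,f)\le Cr\sqrt\kappa .$$

*(ii) An equally weighted spherical rule $Q^*$, depending only on $n$ and $d$, has $\operatorname{gain}(Q^*,f)\ge c\sqrt\kappa/r^2$ for every such $f$.*

*(iii) If $\kappa\ge C\log r$, then $\operatorname{gain}(Q^*,g_{\rm cub})\ge cr\sqrt\kappa$.*

*(iv) If $2(d-1)$ divides $n$, orthogonal spherical codes have gain at least $cr/\log r$ on some marginal contribution involving $r$ players.*

For fixed $r$, the optimal gain is thus $\Theta(\sqrt\kappa)$ for each individual integrand on which antithetic sampling is not already exact. The gain of orthogonal codes does not depend on the number of bases. Applying (i) to one basis shows that their largest gain over all games lies between $cr/\log r$ and $Cr$.

Part (i) also constrains deterministic designs. For any $n$ points with nonnegative weights summing to one, some rotated copy has squared error at least $c\operatorname{Var}(f^+)/(nr\sqrt\kappa)$. That copy has the same separation, energy, design strength and cap discrepancy as the original. None of these criteria can therefore certify a smaller error.

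The limitation comes from the sphere. Yuster (2020) constructs $d^{1+o(1)}$ permutations in which every triple appears equally often in its six orders, and these are exact for all cubic games. By Kuperberg et al. (2017), there are $d^{O(r)}$ permutations that are exact for every function involving $r$ players.

### 4.1 Error Analysis for Arbitrary Spherical Rules

We need two lemmas, proved in Appendices B and C. Put

$$F(t)=\frac t2\log\Big(1+\frac{d-4}{4t}\Big),\qquad T^\circ_k(f)=\sum_{\ell>k}\|f_\ell\|^2 .$$

The function $F$ is increasing for $t>0$. The quantity $T_k^\circ$ is the spherical analogue of $T_k$.

**Lemma 5.** *For $d\ge5$ and even $\ell\ge2$, we have $G_\ell\ge-\sqrt2\,e^{-F(\ell)}$ on $[-1,1]$.*

**Lemma 6.** *Let $d\ge16$ and $f:\mathfrak S_d\to\mathbb R$. Then $T_k^\circ(f)\le T_k(f)$ for all $k$. For integers $2\le k\le d$ and $A\ge36$,*

$$T_{3Ak}(f)\le T_k^\circ(f)+\frac{C\operatorname{Var}(f)}{A^2d^2}.$$

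**Proof of Theorem 4(i).** Write $L=\log n$, $y=d/L$ and $k_0=\kappa-1=L/\log y$. Then $y>11$ and $d/k_0=y\log y$. We first find an integer $k$ with

$$2\le k\le\min\{d,C\kappa\},\qquad F(k)\ge L+\log(2\sqrt2). \tag{7}$$

Let $B$ be a large absolute constant. If $Bk_0\ge d$, take $k=d$. This works for large $d$ because $\frac12\log\frac54>\frac18\log2$.

Otherwise, take $k=\max\{2,\lceil Bk_0\rceil\}$. The number $z=1+d/(5Bk_0)$ is at least both $6/5$ and $y/(5B)$. Hence $\log y\le(1+6\log(5B))\log z$. For $d\ge20$ and $B$ sufficiently large,

$$F(k)\ge\frac{Bk_0}2\log z\ge\frac{BL}{2+12\log(5B)}\ge3L .$$

Since $L\ge\log 2$, this proves (7).

For even $\ell>k$, Lemma 5 now gives $G_\ell\ge-1/(2n)$. The weights are nonnegative and sum to one, so

$$\omega_\ell\ge\mathbb E\sum_iw_i^2-\frac1{2n}\ge\frac1{2n}.$$

By (1), $\operatorname{Var}(Qf)\ge T_k^\circ(f^+)/(2n)$. The function $f^+$ also involves $r$ players. Theorem 1 and Lemma 6 give

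$$T_k^\circ(f^+)\ge\Big(\frac c{r\sqrt{3Ak}}-\frac C{A^2d^2}\Big)\operatorname{Var}(f^+).$$

Since $r\sqrt k\le d^2$, a large absolute constant $A$ makes the second term at most half the first. Therefore $\operatorname{Var}(Qf)\ge c\operatorname{Var}(f^+)/(nr\sqrt\kappa)$. ∎

### 4.2 Tilted Herding

To attain the bound, we suppress low degrees without disturbing the others. Our sampler is a randomised relative of kernel herding (Chen et al., 2010). Biasing each new point against the current error is also the idea behind online thinning (Dwivedi et al., 2019) and the self-balancing walk (Alweiss et al., 2021).

Let $N_\ell$ be the dimension of the harmonics of degree $\ell$. For $k\ge1$, put

$$Z(x,y)=\sum_{\ell=1}^kN_\ell G_\ell(x\cdot y),\qquad N=\sum_{\ell=1}^kN_\ell .$$

Then $Z$ is the reproducing kernel for degrees $1$ to $k$. Every $p$ in that space has mean zero and satisfies $|p|\le\sqrt N\|p\|$. The density in step 2 below is therefore valid and at most 2.

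> **Algorithm 1: Tilted herding.** Input: degree $k$ and sample size $n=2m$.
>
> 1. Set $p_0=0$.
> 2. For $j=0,\dots,m-1$, draw $x_{j+1}$ with density $1-p_j/(\sqrt N\|p_j\|)$ relative to the uniform measure, using density $1$ if $p_j=0$. Set $p_{j+1}=p_j+Z(x_{j+1},\cdot)$.
> 3. Return the ranks of $\pm x_1,\dots,\pm x_m$, with equal weights.

**Proposition 7.** *Algorithm 1 is a spherical rule, and whenever $\operatorname{Var}(f^+)>0$,*

$$\frac1{\operatorname{gain}(Q,f)}\le\frac{T_k^\circ(f^+)}{\operatorname{Var}(f^+)}+\frac{6N^2}{\sqrt n}.$$

**Proof.** Each step commutes with rotations. The estimate is $m^{-1}\sum_jf^+(x_j)$, so we apply (1) to these $m$ nodes.

For $\ell>k$ and $i<j$, the conditional density of $x_j$ is a polynomial of degree at most $k$. It is orthogonal to $G_\ell(x_i\cdot x_j)$ as a function of $x_j$. Thus $\omega_\ell=1/m$.

For the low degrees, condition on the first $j$ nodes and write $a=\|p_j\|$. Then

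$$\|p_{j+1}\|^2=a^2+N+2p_j(x_{j+1}),\qquad \mathbb Ep_j(x_{j+1})=-\frac a{\sqrt N},\qquad \mathbb Ep_j(x_{j+1})^2\le2a^2 .$$

Using $N\ge2$ and then maximising over $a$, we obtain

$$\mathbb E\|p_{j+1}\|^4-a^4\le10Na^2-\frac{4a^3}{\sqrt N}+2N^2\le10N^4 .$$

Hence, unconditionally, $\mathbb E\|p_m\|^2\le N^2\sqrt{10m}$. Since $\mathbb E\|p_m\|^2=m^2\sum_{\ell=1}^kN_\ell\omega_\ell$, we have $\omega_\ell\le4N^2m^{-3/2}$ for $1\le\ell\le k$. Substitution in (1) proves the claim. ∎

**Proof of Theorem 4(ii) and (iii).** With $L,y,k_0$ as before, let $k=\lfloor\beta k_0\rfloor$ for a small absolute constant $\beta$. If $k=0$, let $Q^*$ be antithetic sampling. Then $\kappa$ is bounded, so (ii) holds and the hypothesis of (iii) fails for large $C$.

Otherwise $k\ge c\kappa$, and we let $Q^*$ be Algorithm 1. We have $N\le\binom{d+k}k\le(2ed/k)^k$, and the last expression increases for $k\le d$. Thus, for small $\beta$,

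$$\log N\le\beta k_0\log\frac{2ey\log y}\beta\le\beta L\Big(2+\log\frac{2e}\beta\Big)\le\frac L8 .$$

Consequently $N^2/\sqrt n\le N^{-2}\le(d-1)^{-2}\le C/(r\sqrt\kappa)$. Proposition 7 and Lemma 6 give

$$\frac1{\operatorname{gain}(Q^*,f)}\le\frac{T_k(f^+)}{\operatorname{Var}(f^+)}+\frac C{r\sqrt\kappa}.$$

Parts (ii) and (iii) follow from Proposition 3(a) and (b), respectively. ∎

### 4.3 Orthogonal Spherical Codes

**Proof of Theorem 4(iv).** The variance calculation is the antipodal version of that in Petrovic et al. (2026). Odd degrees have $\omega_\ell=0$, and even degrees have

$$\omega_\ell=\frac2n\big(1+(d-2)G_\ell(0)\big),\qquad G_\ell(0)=(-1)^{\ell/2}\frac{1\cdot3\cdots(\ell-1)}{(d-2)\,d\cdots(d+\ell-4)} .$$

So $\omega_2=0$, and $\omega_\ell\le(2/n)(1+3/d)$ for all $\ell\ge1$. The gain is therefore at least $\operatorname{Var}(f^+)/(2T_2^\circ(f^+))$. For large $r$, apply Lemma 6 and Proposition 3(c) to $g_{\rm nor}$. For bounded $r$, the gain on $g_{\rm cub}$ is at least $1/2$, which suffices. ∎

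## 5. Kernel Methods

The kernel methods of Mitchell et al. work directly with permutations, so Theorem 4 does not apply to them. Their objective has a different weakness: a global optimum can be much worse than random sampling.

Let $\tau$ be the Kendall correlation, which is a positive semidefinite kernel. The normalised Mallows kernel is $K_\lambda=e^{-\lambda(1-\tau)/2}$. For weights summing to one, the squared discrepancy equals $\sum_{a,b}w_aw_bK_\lambda(\sigma_a,\sigma_b)$ minus a constant. The optimality argument below is the classical one for a regular simplex (see Cohn and Kumar, 2007).

**Proposition 8.** *Let $n\ge2$ be a power of two such that $n-1$ divides $\lfloor d/2\rfloor$, where $d\ge3$. There is an unbiased sampler of $n$ equally weighted permutations with the following properties.*

*(a) For every $\lambda>0$, each output minimises the Mallows discrepancy among all $n$-point samples with nonnegative weights summing to one.*

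*(b) For the game $v(S)=\mathbf 1_{\{1,2,3\}\subseteq S}$, its mean squared error for player 1 is at least $1/108$.*

Antithetic sampling has mean squared error $1/(9n)$ on this game.

**Proof.** Give player $j$ the mass $j-1$. Pairing light players with heavy ones gives $\lfloor d/2\rfloor$ pairs of equal mass. If $d$ is odd, the massless player 1 is left over. We can therefore split the players into $n-1$ classes of equal mass.

Assign these classes to the nonconstant columns of a Sylvester–Hadamard matrix of order $n$. For each row, build a list by inserting players $1,\dots,d$ in turn. Insert each at the front or back according to the sign of its class. Finally, apply one uniformly random relabelling to all the lists. This makes each permutation uniform and preserves Kendall correlations.

(a) Before relabelling, the order of players $i<j$ is decided by the sign of $j$. Two rows differ in $n/2$ of the $n-1$ columns. So any two lists have $\tau=-1/(n-1)$.

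The kernel $K_\lambda$ is convex and increasing in $\tau$. Let $\alpha+\beta\tau$ be its tangent at $-1/(n-1)$, so that $\beta\ge0$ and $\alpha+\beta\le1$. Every competing sample satisfies

$$\sum_{a,b}w_aw_bK_\lambda(\sigma_a,\sigma_b)\ge\alpha+\beta\sum_{a,b}w_aw_b\tau(\sigma_a,\sigma_b)+(1-\alpha-\beta)\sum_aw_a^2\ge\alpha+\frac{1-\alpha-\beta}n .$$

Our sample gives equality throughout.

(b) With probability $1/3$, the player finally labelled 1 is inserted after those labelled 2 and 3. Its column is balanced, so it is then last of the three in exactly half the lists. The estimate is $1/2$, while the Shapley value is $1/3$. This event contributes $\frac13(\frac16)^2=\frac1{108}$. ∎

## 6. Conclusion

Every function of $r$ Gaussian ranks keeps a fraction $c/(r\sqrt k)$ of its variance above degree $k$. For large $d$ and $n\le2^{d/8}$, this limits rotation-invariant samplers with nonnegative weights to a gain of $O(r\sqrt\kappa)$ over antithetic sampling. The limit is attained for fixed $r$, and by a cubic game when $\kappa\ge C\log r$. Larger improvements with nonnegative weights must therefore use the position of the coordinate axes, which a random rotation discards.

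Our lower bound does not cover negative weights, or Sobol permutations kept in their original orientation. We have not optimised the constants. A factor $\log r$ remains between our bounds on the largest gain of orthogonal spherical codes.

## Appendix A. Proof of Lemma 2

The Hermite expansion of a plane wave is

$$e^{\mathrm i\xi x}=e^{-\xi^2/2}\sum_{j\ge0}\frac{(\mathrm i\xi)^j}{j!}\mathrm{He}_j(x).$$

Let $q_\xi$ be its part of degree at most $2k$, and define

$$K(x,y)=\frac1M\int_M^{2M}\operatorname{Re}\Big[\big(e^{\mathrm i\xi x}-q_\xi(x)\big)\overline{\big(e^{\mathrm i\xi y}-q_\xi(y)\big)}\Big]\,d\xi .$$

Smoothness, polynomial growth and property (a) follow from the definition.

For $\xi\ge M$,

$$\|q_\xi\|^2=e^{-\xi^2}\sum_{j\le2k}\frac{\xi^{2j}}{j!}\le4^ke^{-\xi^2/2}\le4^ke^{-50k}.$$

Also $\|q_\xi'\|\le\sqrt{2k}\,\|q_\xi\|$. Applying hypercontractivity to real and imaginary parts gives

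$$\|q_\xi\|_8,\ \|q_\xi'\|_8\le\eta:=\sqrt{2k}\,14^ke^{-25k}<1 .$$

The product of the two exponentials in $K$ integrates to $\psi(M(x-y))$. The other three products make up $\Delta$. By the Minkowski and Hölder inequalities, $\Delta$ and its first derivatives have $L^4$ norm at most $(2M+1)\eta+\eta^2\le100^{-k}$. This estimate uses only the marginal laws of $x$ and $y$. ∎

## Appendix B. Proof of Lemma 5

Put $\nu=d-3$, $\Lambda=\ell(\ell+\nu)$ and $a=\Lambda/(\nu+1)\ge\ell$. The function $y(\theta)=G_\ell(\cos\theta)$ satisfies

$$y''+\nu\cot\theta\;y'+\Lambda y=0,\qquad y(0)=1,\quad y'(0)=0 .$$

Since $\ell$ is even, it suffices to consider $0\le\theta\le\pi/2$. Define $\theta_0$ in this interval by $\nu\cot\theta_0=2\sqrt\Lambda$.

While $y>0$, the function $u=-y'/y$ satisfies

$$u'=u^2-\nu\cot\theta\;u+\Lambda,\qquad u(0)=0 .$$

At a first point $\theta<\theta_0$ with $u=\sqrt\Lambda$, this equation would give $u'<0$, which is impossible. As long as $u\le\sqrt\Lambda$, we have $y\ge e^{-\sqrt\Lambda\theta}$. Hence $y>0$ and $u\le\sqrt\Lambda$ throughout $[0,\theta_0]$.

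Because $a\ge1$, the function $\tilde u=a\tan\theta$ satisfies $\tilde u'\le\tilde u^2-\nu\cot\theta\,\tilde u+\Lambda$. It follows that

$$(u-\tilde u)\,\sin^\nu\theta\;\exp\Big(-\int_0^\theta(u+\tilde u)\Big)$$

is nondecreasing on $[0,\theta_0]$. It starts at zero, so $u\ge a\tan\theta$ there. Integrating, and using $\nu^2/(\nu+1)\ge d-4$, we find

$$y(\theta_0)\le\cos^a\theta_0=\Big(1+\frac{\nu^2}{4\Lambda}\Big)^{-a/2}\le e^{-F(a)}\le e^{-F(\ell)} .$$

Finally, Sonin's function $y^2+(y')^2/\Lambda$ (see Szegő, 1975, Chapter 7) has derivative $-2\nu\cot\theta\,(y')^2/\Lambda\le0$. At $\theta_0$ it is at most $2y(\theta_0)^2$. So $|y|\le\sqrt2\,e^{-F(\ell)}$ on $[\theta_0,\pi/2]$. ∎

## Appendix C. Proof of Lemma 6

The function $f$ depends only on the projection of its argument onto $H$, so we may compute $T_k(f)$ in $H$. Let $\mu=(d-1)/2$, and write $(h)_j$ for the rising factorial.

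Let $Y$ range over an orthogonal basis of homogeneous harmonic polynomials, with degree denoted by $\ell$. The Laguerre products $Y(x)L_j^{(\mu+\ell-1)}(|x|^2/2)$ form an orthogonal basis for the Gaussian measure. Each has pure Hermite degree $\ell+2j$.

For $\ell\ge1$ and $h=\ell/2$, Rodrigues' formula gives

$$\int_0^\infty z^{-h}L_j^{(\mu+\ell-1)}(z)\,z^{\mu+\ell-1}e^{-z}\,dz=\frac{(h)_j\,\Gamma(\mu+h)}{j!}.$$

For this weight, the squared norms of the Laguerre polynomial and of $z^{-h}$ are $\Gamma(\mu+\ell+j)/j!$ and $\Gamma(\mu)$. The fraction of the squared norm of $Y(x)/|x|^\ell$ lying in Hermite degree $\ell+2j$ is therefore

$$\Pr(J_\ell=j):=\frac{(h)_j^2\,\Gamma(\mu+h)^2}{j!\,\Gamma(\mu)\,\Gamma(\mu+\ell+j)} .$$

Consequently, for every $t\ge0$,

$$T_t(f)=\sum_{\ell\ge1}\|f_\ell\|^2\Pr(\ell+2J_\ell>t). \tag{8}$$

This proves $T_k^\circ(f)\le T_k(f)$.

For positive integers $s<\mu$, Gauss's hypergeometric summation gives

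$$\mathbb E[J_\ell(J_\ell-1)\cdots(J_\ell-s+1)]=\frac{(h)_s^2}{(\mu-1)\cdots(\mu-s)} .$$

Take $s=\min\{k,\lfloor d/8\rfloor\}$, so that $2\le s\le k\le16s$. For $\ell\le k$ we have $h+s\le3k/2$, $\mu-s\ge d/4$ and $Ak-s\ge Ak/2$. Markov's inequality now yields

$$\Pr(J_\ell\ge Ak)\le\Big(\frac{18k}{Ad}\Big)^s\le\Big(\frac{288s}{Ad}\Big)^2\,2^{2-s}\le\frac C{A^2d^2}.$$

The middle step uses $18k/(Ad)\le1/2$. If $\ell\le k$ and $\ell+2J_\ell>3Ak$, then $J_\ell\ge Ak$. Taking $t=3Ak$ in (8) and splitting the sum at $\ell=k$ proves the second claim. ∎
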